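\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks
\title{Dimension-free Poisson fluctuations for simplex counts in log-concave random geometric complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

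\begin{document}
\maketitle

\begin{abstract}
\noindent We consider a Poisson point process in $\RR^d$ whose intensity measure is $\lambda$ times a log-concave probability measure, such as the uniform distribution on a convex body. We count the simplices with a fixed number $k$ of vertices in its Euclidean Vietoris--Rips or \v Cech complex. If $\theta$ is the expected count, we prove that the count is within $C(1+\theta)^2\lambda^{-c}$ of a Poisson law in total variation, and that it is concentrated around $\theta$ whenever $\theta$ is large. The constants depend only on $k$. Thus the expectation alone determines when simplices appear, whatever the dimension, the distance parameter and the shape of the measure. The proof rests on an entropy inequality for $k$ log-concave vectors with a quadratic interaction, which we derive from the recent variance bound for quadratic forms and the slicing theorem. We also show that the conclusion can fail for edges in non-Euclidean norms, even with polynomially many points, and for paths on three vertices in Gaussian samples.
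\end{abstract}

\section{Introduction and main results}

Fix a probability measure $\mu$ on $\RR^d$ with a log-concave density, for instance the uniform distribution on a convex body or a Gaussian law. Let $\eta$ be a Poisson point process with intensity measure $\lambda\mu$, where $\lambda\ge1$ is the expected number of points. Joining two points of $\eta$ at Euclidean distance at most $\delta$ gives the random geometric graph. Its cliques are the simplices of the Vietoris--Rips complex. The subsets of $\eta$ that fit into a ball of a given radius are the simplices of the \v Cech complex.

In fixed dimension, simplex counts pass from a vanishing phase through a Poisson phase to a Gaussian phase as their expectation grows, see \cite{SB78,Pen03,DST16}. Grygierek and Th\"ale \cite{GT16} and Grygierek \cite{Gry19a} showed that for edges this picture survives as $d\to\infty$, for a stationary process with $\delta=1/d$. Simplex counts and further functionals were treated in \cite{Gry19b,BHRW23}. In these works, as on the sphere \cite{DGLU11,CFJ13}, the underlying process is homogeneous. For samples with independent coordinates, related results on extreme interpoint distances are known under growth conditions, see \cite{HJPQ26} and the references therein.

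A high-dimensional convex body is far from homogeneous. Nearly all of its volume lies close to the boundary, and expected degrees can differ by factors that are exponential in $d$. The expectation of a count might then come from rare configurations around a few central points and say nothing about the typical complex. We show that for simplices this never happens, although it does happen for other norms and for other subgraphs.

\subsection{An inequality for the faces of a random simplex}

Fix $k\ge2$. We call a symmetric measurable function $h:(\RR^d)^k\to\{0,1\}$ a \emph{simplex kernel} if, for some $\delta>0$,
\begin{equation}\label{eq:kernel}
\1\Big\{\max_{i<j}\|x_i-x_j\|\le\delta\Big\}\le h(x_1,\dots,x_k)\le
\1\Big\{\sum_{i<j}\|x_i-x_j\|^2\le\binom k2\delta^2\Big\}.
\end{equation}
The left-hand side is the Vietoris--Rips kernel. The \v Cech kernel with radius $r$ satisfies \eqref{eq:kernel} with $\delta^2=2kr^2/(k-1)$. Indeed, the first inequality is then Jung's theorem, and the second follows from $\sum_{i<j}\|x_i-x_j\|^2\le k\sum_i\|x_i-z\|^2$, which holds for every $z$.

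For $1\le j\le k-1$ put
\[
p:=\int h\dd\mu^k,\qquad H_j(x_1,\dots,x_j):=\int h(x_1,\dots,x_j,y)\,\mu^{k-j}(\mathrm dy).
\]
So $H_j$ is the probability that $k-j$ new points complete $j$ given points to a simplex. The expected number of simplices is of order one when $\lambda$ is of order $p^{-1/k}$. At this intensity, a face with $H_j\ll p^{1-j/k}$ is unlikely to lie in a second simplex. Our first main result says that the faces of a typical simplex satisfy this with a power to spare.

\begin{theorem}\label{thm:faces}
For every $k\ge2$ there are $c,C\in(0,\infty)$, depending only on $k$, such that for every $d$, every log-concave $\mu$ on $\RR^d$, every simplex kernel $h$ and $1\le j\le k-1$,
\[
\int h(x)\,\1\big\{H_j(x_1,\dots,x_j)>p^{1-j/k+c}\big\}\,\mu^k(\mathrm dx)\le Cp^{1+c}.
\]
\end{theorem}

The measure $\mu$ need not be symmetric, smooth or isotropic.

\subsection{Poisson fluctuations for simplex counts}

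The number of simplices and its expectation are
\[
N:=\frac1{k!}\sum_{(x_1,\dots,x_k)\in\eta^k_{\neq}}h(x_1,\dots,x_k),\qquad
\theta:=\E N=\frac{\lambda^kp}{k!},
\]
where $\eta^k_{\neq}$ is the set of $k$-tuples of distinct points of $\eta$. We write $\cP(\theta)$ for a Poisson random variable with mean $\theta$.

\begin{theorem}\label{thm:poisson}
For every $k\ge2$ there are $c,C\in(0,\infty)$, depending only on $k$, such that the following hold for every $d$, every log-concave $\mu$ on $\RR^d$, every $\lambda\ge1$ and every simplex kernel $h$.
\begin{itemize}
\item[(a)] $d_{TV}(N,\cP(\theta))\le C(1+\theta)^2\lambda^{-c}$.
\item[(b)] If $\theta\ge1$, then $\E|N/\theta-1|\le\theta^{-1/2}+C\lambda^{-c}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:phases}
Fix $k$ and let $c$ be as in Theorem \ref{thm:poisson}. Then $|\PP(N=0)-e^{-\theta}|\le C\lambda^{-c/6}$, with $C$ depending only on $k$. If $\lambda\to\infty$ while $d$, $\mu$ and $h$ vary arbitrarily, there are three phases.
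\begin{itemize}
\item[(i)] If $\theta\to0$, then $\PP(N=0)\to1$.
\item[(ii)] If $\theta\to\theta_0\in(0,\infty)$, then $N\to\cP(\theta_0)$ in distribution.
\item[(iii)] If $\theta\to\infty$, then $N/\theta\to1$ in $L^1$. If in addition $\theta\le\lambda^{c/3}$, then $(N-\theta)/\sqrt\theta$ is asymptotically standard Gaussian.
\end{itemize}
\end{corollary}

The first statement identifies the law of the smallest diameter, and of the smallest enclosing radius, of $k$ sample points, uniformly over all log-concave measures. Moreover, the graph contains a $k$-clique with probability tending to one if and only if the expected number of $k$-cliques tends to infinity.

\begin{remark}
We do not compute $c$, so our bounds do not replace the explicit rate of \cite{Gry19a} in the stationary model. We claim no central limit theorem for $\theta>\lambda^{c/3}$.
\end{remark}

\subsection{Other norms and other subgraphs}

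In fixed dimension, the Poisson limit depends neither on the norm nor on the connected subgraph that is counted. Uniformly in the dimension, both matter.

\begin{theorem}\label{thm:norm}
Let $\theta>0$, and let $\lambda_d\to\infty$ with $\log\lambda_d=o((\log d)^2)$. For all large $d$ there are an isotropic log-concave measure $\mu_d$ and a norm on $\RR^d$ with the following property. The random geometric graph for this norm, with intensity measure $\lambda_d\mu_d$ and distance parameter one, has $\theta$ edges in expectation, but the probability that it has an edge tends to zero.
\end{theorem}

We do not know whether such examples exist for all subexponential intensities.

\begin{proposition}\label{prop:path}
There are $\lambda_n\to\infty$, $d_n$ and $\delta_n$ such that, in the Euclidean random geometric graph with $\mu$ the standard Gaussian measure on $\RR^{d_n}$, the expected number of paths on three vertices tends to infinity, while the probability that there is such a path tends to zero.
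\end{proposition}

Section \ref{sec:prelim} collects the facts on log-concave measures that we need. Two of them are deep recent theorems, and Remark \ref{rem:shell} shows that input of this kind is unavoidable. Theorem \ref{thm:faces} is proved in Section \ref{sec:faces}. Section \ref{sec:ustat} contains a bound for $U$-statistics, from which we deduce Theorem \ref{thm:poisson} in Section \ref{sec:poisson}. The counterexamples are constructed in Section \ref{sec:counter}.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that depend at most on $k$ and may change from line to line. We write $[k]=\{1,\dots,k\}$. The Hilbert--Schmidt and operator norms are $\|\cdot\|_\HS$ and $\|\cdot\|_\op$, and symmetric matrices are ordered as quadratic forms. For integer-valued random variables, $d_{TV}(X,Y)=\sup_A|\PP(X\in A)-\PP(Y\in A)|$.

The relative entropy $\Ent(\nu|\pi)=\int\log(\mathrm d\nu/\mathrm d\pi)\dd\nu$ is non-negative and does not increase under measurable maps. It satisfies
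\begin{equation}\label{eq:DV}
\E_\nu\varphi\le\Ent(\nu|\pi)+\log\E_\pi e^{\varphi}.
\end{equation}

\subsection{Log-concave measures}

A random vector in a Euclidean space is log-concave if it has a log-concave density. By Pr\'ekopa's theorem this property passes to linear images. We call the vector \emph{strongly log-concave} if its density is $e^{-\|v\|^2/2}$ times a log-concave function. This property passes to orthogonal projections. By the Brascamp--Lieb inequality \cite{BL76}, a density that is $e^{-s\|v\|^2/2}$ times a log-concave function has covariance matrix at most $s^{-1}I$.

The next result is due to Letwin \cite{Let26}. It extends the thin-shell theorem of Klartag and Lehec \cite{KL25}. It also follows at once from the Kannan--Lov\'asz--Simonovits inequality, for which see \cite{BKL26}.

\begin{theorem}\label{thm:quad}
There is an absolute constant $C$ such that, for every centred log-concave vector $V$ with covariance matrix $\Sigma$ and every symmetric matrix $M$,
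\[
\Var\langle MV,V\rangle\le C\|\Sigma^{1/2}M\Sigma^{1/2}\|_\HS^2 .
\]
\end{theorem}

We also use the slicing theorem of Klartag and Lehec \cite{KL24}, in its functional form.

\begin{theorem}\label{thm:slicing}
There is an absolute constant $C$ such that every log-concave density $f$ on $\RR^m$ with covariance matrix $\Sigma$ satisfies $\sup f\le C^m(\det\Sigma)^{-1/2}$.
\end{theorem}

In the other direction, $-\log\sup f\le-\int f\log f\le\frac12\log\det(2\pi e\Sigma)$. If $f$ is centred, then $f(0)\ge e^{-m}\sup f$ by \cite{Fra97}, and hence
\begin{equation}\label{eq:centre}
f(0)\ge c^m(\det\Sigma)^{-1/2}.
\end{equation}

\subsection{Gaussian tilts}

Brazitikos and Milman \cite{BM26} used Gaussian tilts to pass from thin-shell bounds to small-ball estimates. We need an anisotropic estimate in the same spirit.

Let $V$ be log-concave, let $R$ be positive semidefinite and put $Q=\frac12\langle RV,V\rangle$. Let $\pi_s$ be the law of $V$ reweighted by $e^{-sQ}$ and normalized, and let $\Sigma_s$ be its covariance matrix. Put
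\[
A_s:=R^{1/2}\Sigma_sR^{1/2},\qquad
\Theta_s:=\Sigma_s^{-1/2}\,\frac{\mathrm d\Sigma_s}{\mathrm ds}\,\Sigma_s^{-1/2}.
\]

\begin{lemma}\label{lem:tilt}
Assume that the laws $\pi_s$ are centred. There are absolute constants $c_0\in(0,1)$ and $C$ such that
\[
\|\Theta_s\|_\HS\le C\|A_0\|_\HS
\qquad\text{and}\qquad
\log\E e^{-s(Q-\E Q)}\le Cs^2\|A_0\|_\HS^2
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\|A_0\|_\op\le c_0$ and $0\le s\le1$;
\item[(b)] $V$ is strongly log-concave, $R\le\frac12I$ and $|s|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases $\pi_s$ is log-concave. With $a(s)=\|A_s\|_\HS$, Theorem \ref{thm:quad} gives $\Var_{\pi_s}Q\le Ca(s)^2$. For symmetric $M$, a second application gives
\[
\tr(M\Theta_s)=-\Cov_{\pi_s}\big(\langle M\Sigma_s^{-1/2}V,\Sigma_s^{-1/2}V\rangle,Q\big)\le C\|M\|_\HS\,a(s).
\]
Thus $\|\Theta_s\|_\HS\le Ca(s)$. The second derivative of $\log\E e^{-sQ}$ is $\Var_{\pi_s}Q$. It therefore suffices to show that $a(s)\le Ca(0)$.

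In case (b) we have $\Sigma_s\le2I$, so $\|A_s\|_\op\le1$. Hence $|a'(s)|\le\|A_s\|_\op\|\Theta_s\|_\HS\le Ca(s)$, and Gronwall's lemma applies.

In case (a), let $a_i(s)$ be the non-zero eigenvalues of $A_s$ in decreasing order, and let $\bar a=\max_{[0,1]}a$. The $a_i$ are Lipschitz, and for almost every $s$ there are orthonormal eigenvectors $v_i$ with $a_i'=\langle A_s'v_i,v_i\rangle$. The vectors $w_i=a_i^{-1/2}\Sigma_s^{1/2}R^{1/2}v_i$ are orthonormal and $a_i'/a_i=\langle\Theta_sw_i,w_i\rangle$. So the numbers $y_i=\log(a_i(s)/a_i(0))$ satisfy
\[
\Big(\sum_iy_i^2\Big)^{1/2}\le\int_0^s\|\Theta_u\|_\HS\dd u\le Cs\bar a .
\]
If $y_i\le1$, then $a_i(s)\le e\,a_i(0)$. Suppose that $y_i>1$. The Brascamp--Lieb inequality for $R^{1/2}V$ gives $a_i(s)\le1/s$. Since $e^y/y$ is increasing for $y\ge1$, we obtain for $c_0\le1/e$ that
\[
a_i(s)\le\min\{1/s,\,c_0e^{y_i}\}\le\frac{y_i}{s\log(1/(c_0s))}.
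\]
Together these bounds give $a(s)\le e\,a(0)+C\bar a/\log(1/c_0)$. For small $c_0$ it follows that $\bar a\le2e\,a(0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:faces}}\label{sec:faces}

We first replace the kernel $h$ by a quadratic interaction. The main step is Proposition \ref{prop:gap}: a fixed proportion of the resulting relative entropy is due to dependence between the points, and not to their marginals. We return to $h$ at the end of the section.

\subsection{A Gibbs measure}

For $x\in(\RR^d)^k$ with mean $\bar x=k^{-1}\sum_ix_i$, let
\[
q(x):=\frac12\sum_i\|x_i-\bar x\|^2=\frac1{2k}\sum_{i<j}\|x_i-x_j\|^2 .
\]
Let $\nu$ be the probability measure proportional to $e^{-q}\mu^k$. It is log-concave and exchangeable. Denote the coordinates by $X_1,\dots,X_k$, and let $\alpha$ be the law of $X_1$ under $\nu$. For $F\subseteq[k]$, let $\ell_F$ be the logarithm of the density of $(X_i)_{i\in F}$ with respect to $\mu^{|F|}$. We set
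\[
D:=\Ent(\nu|\mu^k),\qquad \ell:=\ell_{[k]}=D-(q-\E_\nu q),\qquad
J:=\ell-\sum_i\ell_{\{i\}}=\log\frac{\mathrm d\nu}{\mathrm d\alpha^k}.
\]
Then
\begin{equation}\label{eq:EJ}
0\le\E_\nu J=D-k\Ent(\alpha|\mu)\le D .
\end{equation}
We measure dependence by the Hellinger affinity $\cA:=\E_\nu e^{-J/2}$ of $\nu$ and $\alpha^k$. By the Cauchy--Schwarz inequality, every test function $\varphi$ gives
\begin{equation}\label{eq:test}
2\log\cA\le\log\E_\nu e^{\varphi}+\log\E_{\alpha^k}e^{-\varphi}.
\end{equation}

We apply Lemma \ref{lem:tilt} to the vectors
\[
U:=(X_i-\bar X)_{i\le k},\qquad V:=(X_1-X_2)/\sqrt2 .
\]
Here $U$ lives in a space of dimension $(k-1)d$, and $q=\|U\|^2/2$. Matrices on $\RR^d$ act on $U$ componentwise. Under an exchangeable law, $\Cov(U)$ is an orthogonal sum of $k-1$ copies of $\Cov(V)$. By permutation symmetry, all tilts of $U$ and $V$ used below are centred. Under $\nu$, both vectors are strongly log-concave.

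With covariances taken under $\nu$, define
\begin{gather*}
\Sigma_\alpha:=\Cov(X_1),\qquad K:=\Cov(X_1,X_2),\qquad B:=\Cov(V)=\Sigma_\alpha-K,\\
S:=k\Cov(\bar X)=B+kK,\qquad T:=S(I+S)^{-1}.
\end{gather*}

\begin{lemma}\label{lem:cov}
Let $Z=\bar X+G/\sqrt k$, where $G$ is an independent standard Gaussian vector. Under $\nu$, the vectors $X_1,\dots,X_k$ are independent and identically distributed given $Z$. Moreover,
\[
K\ge k^{-1}S^2(I+S)^{-1},\qquad B\le T,\qquad B\le\Sigma_\alpha\le S .
\]
\end{lemma}

\begin{proof}
We have $2q(x)+k\|z-\bar x\|^2=\sum_i\|x_i-z\|^2$. So the joint law of $(X,Z)$ is proportional to $\prod_ie^{-\|x_i-z\|^2/2}\mu(\mathrm dx_i)\dd z$, which proves the first claim.

With $m(Z)=\E[X_1|Z]$ it follows that $K=\Cov(m(Z))$. Also $\Cov(m(Z),Z)=\Cov(X_1,\bar X)=S/k$ and $\Cov(Z)=(I+S)/k$. The covariance matrix of $(m(Z),Z)$ is positive semidefinite, and its Schur complement gives the bound on $K$. The other bounds follow from $B=S-kK$ and $\Sigma_\alpha=B+K$.
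\end{proof}

\begin{lemma}\label{lem:weak}
We have $\cA\le\exp(-c\|T\|_\HS^2)$. Moreover, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:conc}
\Var_\nu\|X_1-X_2\|^2\le CD,\qquad \nu\big(\ell>(1+\varepsilon)D\big)\le e^{-c\varepsilon^2D}.
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{eq:test} with $\varphi=\frac12\langle RV,V\rangle$, where $R=\beta(I+S)^{-1}$ and $0<\beta\le\min\{c_0,1/2\}$. The covariance matrix of $V$ is $\Sigma_\alpha$ under $\alpha^k$ and $B$ under $\nu$. In both cases $A_0\le\beta T$. Apply Lemma \ref{lem:tilt}(a) under $\alpha^k$ with $s=1$, and Lemma \ref{lem:tilt}(b) under $\nu$ with $s=-1$. Together with Lemma \ref{lem:cov} this gives
\[
2\log\cA\le-\tfrac12\tr(RK)+C\beta^2\|T\|_\HS^2\le\Big(-\frac\beta{2k}+C\beta^2\Big)\|T\|_\HS^2 .
\]
A small $\beta$ yields the first claim.

By Jensen's inequality and \eqref{eq:EJ}, $-\log\cA\le D/2$. Hence $\|B\|_\HS^2\le\|T\|_\HS^2\le CD$, and the variance bound follows from Theorem \ref{thm:quad}. Lemma \ref{lem:tilt}(b) for $U$ and $R=I/2$ gives $\log\E_\nu e^{s(\ell-D)/2}\le Cs^2D$ for $0\le s\le1$. Markov's inequality with $s=c\varepsilon$ completes the proof.
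\end{proof}

\subsection{The entropy gap}

Lemma \ref{lem:weak} is useful only if the interaction does not squeeze the points into a small part of the space. To exclude this, we compare $D$ with the covariance matrix $\Sigma$ of $\mu$. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be its eigenvalues, and put
\[
\varrho:=\sum_i\min\{1,\sigma_i\}^2,\qquad \cL:=\sum_{i:\,\sigma_i>1}\log\sigma_i .
\]
It matters that the coefficient of $\cL$ in the next lemma is smaller than $k/2$.

\begin{lemma}\label{lem:upper}
We have $D\le\frac{2k-1}4\cL+C\varrho$.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/(2k-1)$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with $\sigma_i>\varepsilon c_0$. Its rank $r$ is at most $C\varrho$. Write $q=q_1+q_2$, where $q_1=\|PU\|^2/2$.

Under $\mu^k$, Lemma \ref{lem:tilt}(a) applies to $U$ and $R=\varepsilon^{-1}(I-P)$. Here $Q=q_2/\varepsilon$ and $\|A_0\|_\HS^2\le C\varrho$. By \eqref{eq:DV},
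\begin{equation}\label{eq:q2}
\E_{\mu^k}q_2-\E_\nu q_2\le\varepsilon D+C\varrho .
\end{equation}

Let $\Gamma_s$ be the covariance matrix of $PU$ under $\pi_s$, acting on a space of dimension $(k-1)r$. The derivative of $\log\det(I+\Gamma_s)$ is $\tr(M_s\Theta_s)$, where $M_s=\Sigma_s^{1/2}P(I+\Gamma_s)^{-1}P\Sigma_s^{1/2}$. This matrix has rank $(k-1)r$ and operator norm at most one. So the derivative is at most $C\sqrt{r\varrho}\le C\varrho$, and
\[
\log\det(I+\Gamma_\varepsilon)\le(k-1)\sum_{i\le r}\log(1+\sigma_i)+C\varrho\le(k-1)\cL+C\varrho .
\]
Add an independent standard Gaussian vector to $PU$. Under $\pi_\varepsilon$, the density of the sum at the origin is $(2\pi)^{-(k-1)r/2}\E_{\pi_\varepsilon}e^{-q_1}$. Thus \eqref{eq:centre} gives
\[
-\log\E_{\pi_\varepsilon}e^{-q_1}\le\frac{k-1}2\cL+C\varrho .
\]

Now $\E_{\mu^k}e^{-q}=\E_{\mu^k}e^{-q_2}\cdot\E_{\pi_\varepsilon}e^{-q_1}$. Applying Jensen's inequality to the first factor and using $q\ge q_2$, we get
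\[
D=-\log\E_{\mu^k}e^{-q}-\E_\nu q\le\E_{\mu^k}q_2-\E_\nu q_2+\frac{k-1}2\cL+C\varrho .
\]
The claim follows from \eqref{eq:q2}, because $(k-1)/(1-\varepsilon)=k-\frac12$.
\end{proof}

\begin{proposition}\label{prop:gap}
There is $c_1>0$, depending only on $k$, such that $\cA\le e^{-c_1D}$.
\end{proposition}

\begin{proof}
Let $\Pi$ be a linear map from $\RR^d$ onto a Euclidean space of dimension $m$. Bound the density of the image of $\mu$ by Theorem \ref{thm:slicing}, and the differential entropy of the image of $\alpha$ by that of a Gaussian law. With \eqref{eq:EJ} this gives
\begin{equation}\label{eq:collapse}
\frac Dk\ge\Ent(\alpha|\mu)\ge\frac12\log\frac{\det(\Pi\Sigma\Pi^*)}{\det(\Pi\Sigma_\alpha\Pi^*)}-Cm .
\end{equation}

First let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with $\sigma_i>1$, so that $m\le\varrho$. By \eqref{eq:collapse} and Lemma \ref{lem:upper},
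\[
\log\det(\Pi\Sigma_\alpha\Pi^*)\ge\cL-\frac{2D}k-C\varrho\ge\frac{\cL}{2k}-C\varrho .
\]
Take $\varphi=\|\Pi V\|^2/4$ in \eqref{eq:test}. Lemma \ref{lem:tilt}(b) and $B\le I$ give $\log\E_\nu e^\varphi\le Cm$. Theorem \ref{thm:slicing} gives $\E_{\alpha^k}e^{-\varphi}\le C^m\det(\Pi\Sigma_\alpha\Pi^*)^{-1/2}$. Hence, for some $C_1$ depending only on $k$,
\[
2\log\cA\le C_1\varrho-\frac{\cL}{4k}.
\]
If $\cL\ge8kC_1\varrho$, then $2\log\cA\le-\cL/(8k)$ and $D\le C\cL$, which proves the claim.

It remains to treat the case $\cL<8kC_1\varrho$, in which $D\le C\varrho$. For $\gamma\in(0,1)$, let $m$ be the number of eigenvalues of $\Sigma^{-1/2}\Sigma_\alpha\Sigma^{-1/2}$ that are smaller than $\gamma$. Let $\Pi$ be $\Sigma^{-1/2}$ followed by the orthogonal projection onto the span of the corresponding eigenvectors. Then \eqref{eq:collapse} gives
\[
m\big(\tfrac12\log(1/\gamma)-C\big)\le C\varrho .
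\]
So we can fix $\gamma$, depending only on $k$, such that $m\le\varrho/2$.

On a subspace of codimension $m$ we have $\langle Sv,v\rangle\ge\langle\Sigma_\alpha v,v\rangle\ge\gamma\langle\Sigma v,v\rangle$. By the min-max principle, the $i$-th largest eigenvalue $s_i$ of $S$ is at least $\gamma\sigma_{i+m}$ for $i\le d-m$. Therefore
\[
\|T\|_\HS^2\ge\frac14\sum_i\min\{1,s_i\}^2\ge\frac{\gamma^2}4(\varrho-m)\ge\frac{\gamma^2\varrho}8\ge cD ,
\]
and Lemma \ref{lem:weak} finishes the proof.
\end{proof}

\subsection{From vertices to faces}

Han's inequality \cite{Han78} gives $\E_\nu\ell_{[j]}\le(j/k)D$. We need a strict version that holds with high probability. We do not prove that $\ell_{[j]}$ is concentrated. Instead we use conditional independence to turn one exceptional face into several.

\begin{proposition}\label{prop:han}
There is $c_2>0$, depending only on $k$, such that for $1\le j\le k-1$,
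\[
\nu\big(\ell_{[j]}>(j/k-c_2)D\big)\le Ce^{-c_2D}.
\]
\end{proposition}

\begin{proof}
For $\varepsilon\ge0$ define
\[
a_1:=\frac{1+\varepsilon-c_1}k,\qquad a_j:=\frac{1+2\varepsilon+(k-j)a_{j-1}}{k-j+1},\quad2\le j\le k-1 .
\]
For $\varepsilon=0$ the solution is $a_j=\frac jk-\frac{c_1(k-j)}{k(k-1)}$. We can therefore fix $\varepsilon\in(0,1]$, depending only on $k$, such that $a_j<j/k$ for all $j\le k-1$. Call an event negligible if its probability is at most $Ce^{-cD}$. We show by induction that $\{\ell_{[j]}>a_jD\}$ is negligible.

The event $\{\ell>(1+\varepsilon)D\}$ is negligible by \eqref{eq:conc}. The event $\{J\le c_1D\}$ is negligible by Proposition \ref{prop:gap} and Markov's inequality. Outside these two events, $\sum_i\ell_{\{i\}}=\ell-J\le ka_1D$. Conditioning on $Z$ and using Jensen's inequality, we get
\[
\nu(\ell_{\{1\}}>a_1D)^k\le\nu(\ell_{\{i\}}>a_1D\text{ for all }i)\le Ce^{-cD}.
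\]
This is the case $j=1$.

For $j\ge2$, put $F=[j-1]$ and
\[
J_F:=\ell-\ell_F-\sum_{i=j}^k(\ell_{F\cup\{i\}}-\ell_F).
\]
The measure $e^{-J_F}\nu$ is a probability measure: it draws $X_1,\dots,X_{j-1}$ as under $\nu$, and then draws each remaining point independently from its conditional law. By Markov's inequality, $\{J_F<-\varepsilon D\}$ is negligible. So by the induction hypothesis, outside a negligible event,
\[
\sum_{i=j}^k\ell_{F\cup\{i\}}=\ell+(k-j)\ell_F-J_F\le(k-j+1)a_jD .
\]
Given $Z$ and $X_1,\dots,X_{j-1}$, the summands on the left are independent and identically distributed. Hence
\[
\nu(\ell_{[j]}>a_jD)^{k-j+1}\le\nu(\ell_{F\cup\{i\}}>a_jD\text{ for all }i\ge j)\le Ce^{-cD},
\]
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:faces}]
For $t\ge0$, let $\nu_t$ be the probability measure proportional to $e^{-tq}\mu^k$. Let $m(t)$ and $v(t)$ be the mean and the standard deviation of $\|X_1-X_2\|^2$ under $\nu_t$. Both are continuous in $t$. They tend to zero as $t\to\infty$, by the Brascamp--Lieb inequality and Theorem \ref{thm:quad}. By Chebyshev's inequality,
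\begin{equation}\label{eq:cheb}
\nu_t\Big(\max_{i<j}\|X_i-X_j\|^2\le m(t)+kv(t)\Big)\ge\frac12 .
\end{equation}

The theorem is trivial when $p$ is bounded below by a constant depending only on $k$. By \eqref{eq:cheb}, this covers the case $\delta^2\ge m(0)+kv(0)$. Otherwise choose $t>0$ with $\delta^2=m(t)+kv(t)$. After a dilation of $\RR^d$ we may assume that $t=1$, so that $\nu_t=\nu$. Then $v(1)\le C\sqrt D$ by \eqref{eq:conc}.

Under $\nu$, the function $q$ has mean $(k-1)m(1)/4$ and standard deviation at most $(k-1)v(1)/4$. If $h(x)=1$, then \eqref{eq:kernel} gives $q(x)\le(k-1)\delta^2/4\le\E_\nu q+C\sqrt D$. This means that $\ell(x)\ge D-C\sqrt D$. Consequently
\begin{equation}\label{eq:dom}
h\le e^{\ell-D+C\sqrt D}\qquad\text{and, by integration,}\qquad H_j\le e^{\ell_{[j]}-D+C\sqrt D}.
\end{equation}
By \eqref{eq:kernel}, \eqref{eq:cheb} and Chebyshev's inequality for $q$, the event $\{h=1,\ \ell\le D+C\sqrt D\}$ has $\nu$-probability at least $1/4$. Hence
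\begin{equation}\label{eq:plow}
p=\E_\nu[he^{-\ell}]\ge\tfrac14e^{-D-C\sqrt D}.
\end{equation}

In view of \eqref{eq:plow}, we may assume that $D$ exceeds any given constant. On $\{\ell_{[j]}\le(j/k-c_2)D\}$, the bounds \eqref{eq:dom} and \eqref{eq:plow} then give $H_j\le p^{1-j/k+c_2/2}$. By \eqref{eq:dom} and Proposition \ref{prop:han}, the integral of $h$ over the complement is at most
\[
Ce^{-(1+c_2)D+C\sqrt D}\le p^{1+c_2/2}.\qedhere
\]
\end{proof}

\section{A general bound for $U$-statistics of order $k$}\label{sec:ustat}

We combine the usual Chen--Stein estimate for Poisson $U$-statistics (compare \cite{DST16}) with a truncation. The truncation allows us to ignore rare faces with many extensions, which could dominate a bound based on second moments. Here $h$ may be any symmetric measurable $\{0,1\}$-valued kernel, and $x_F=(x_i)_{i\in F}$.

\begin{proposition}\label{prop:stein}
Let $h'\le h$ be a symmetric measurable $\{0,1\}$-valued kernel, with count $N'$ and mean $\theta'$. Suppose that
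\[
\sum_{\emptyset\ne F\subsetneq[k]}\lambda^{k-|F|}H_{|F|}(x_F)\le b\qquad\text{whenever }h'(x)=1 .
\]
Then
\[
d_{TV}(N,\cP(\theta))\le2(\theta-\theta')+b,\qquad
\E|N-\theta|\le2(\theta-\theta')+\sqrt{\theta(1+b)} .
\]
\end{proposition}

\begin{proof}
Let $h'(x)=1$. Adding $x_1,\dots,x_k$ to $\eta$ turns $N'$ into $N'+1+Y_x$, where $Y_x$ counts the simplices with both old and new vertices. By Mecke's formula \cite{LP18}, $\E Y_x\le b$ and
\begin{equation}\label{eq:mecke}
\E[N'g(N')]=\frac{\lambda^k}{k!}\int h'(x)\,\E g(N'+1+Y_x)\,\mu^k(\mathrm dx).
\end{equation}
Assume that $\theta'>0$, the other case being trivial. For every set $A$ of integers, the Stein equation
\[
\theta'g(n+1)-ng(n)=\1\{n\in A\}-\PP(\cP(\theta')\in A)
\]
has a solution with $|g(n+1)-g(n)|\le1/\theta'$ for $n\ge1$, see \cite{BHJ92}. So \eqref{eq:mecke} gives $d_{TV}(N',\cP(\theta'))\le b$. With $g(n)=n$ it gives $\Var N'\le\theta'(1+b)$. Both claims follow, because $N\ge N'$, $\E(N-N')=\theta-\theta'$ and $d_{TV}(\cP(\theta),\cP(\theta'))\le\theta-\theta'$.
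\end{proof}

\section{Proof of Theorem \ref{thm:poisson}}\label{sec:poisson}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
Let $c\le1$ be an exponent for which Theorem \ref{thm:faces} holds, and set
\[
h'(x):=h(x)\prod_{\emptyset\ne F\subsetneq[k]}\1\big\{H_{|F|}(x_F)\le p^{1-|F|/k+c}\big\}.
\]
Then $\theta-\theta'\le C\theta p^c$. Since $\lambda^{k-j}p^{1-j/k}=(k!\theta)^{1-j/k}$, Proposition \ref{prop:stein} applies with $b=C(1+\theta)p^c$. It gives
\[
d_{TV}(N,\cP(\theta))\le C(1+\theta)p^c\le C(1+\theta)^2\lambda^{-kc},
\]
which proves (a).

For $\theta\ge1$, the same proposition gives $\E|N/\theta-1|\le\theta^{-1/2}+Cp^{c/2}$. This proves (b) if $p\le\lambda^{-1/2}$. If $p>\lambda^{-1/2}$, take $h'=h$ and $b=2^k\lambda^{k-1}$ instead. Then $b/\theta\le C/(\lambda p)\le C\lambda^{-1/2}$, and (b) follows again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phases}]
If $\theta\le\lambda^{c/3}$, then part (a) gives $d_{TV}(N,\cP(\theta))\le C\lambda^{-c/3}$. If $\theta>\lambda^{c/3}$, then $e^{-\theta}\le\lambda^{-c/3}$, and part (b) gives $\PP(N=0)\le\E|N/\theta-1|\le C\lambda^{-c/6}$. All assertions follow from these bounds, part (b) and the central limit theorem for the Poisson distribution.
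\end{proof}

\section{Proofs of Theorem \ref{thm:norm} and Proposition \ref{prop:path}}\label{sec:counter}

We use a cube of random size. The difference of two uniform variables has a triangular density, whose Fisher information diverges logarithmically. Because of this, a suitable norm can read off the sum of the two sizes from the difference of two points. This leads to a nearly Gaussian field with correlation close to $1/2$, of the kind studied in \cite{HJPQ26}.

\begin{proof}[Proof of Theorem \ref{thm:norm}]
We write $\lambda=\lambda_d$.

\emph{The measure.} Let $\xi$ be uniform on $[-1,1]^d$. Let $g$ be an independent standard Gaussian variable conditioned on $g\le\sqrt d$. Put $r=1-g/(2\sqrt d)$ and $X=r\xi$. The joint density of $(X,r)$ is proportional to
\[
r^{-d}e^{-2d(r-1)^2}\,\1\{\|x\|_\infty\le r,\ r\ge1/2\}.
\]
It is log-concave, since $d/r^2-4d\le0$ for $r\ge1/2$. So the law $\mu_d$ of $X$ is log-concave. By symmetry it is isotropic after a dilation, which can be absorbed in the norm. The conditioning changes each probability below by $O(e^{-d/2})=o(\lambda^{-2})$, and we ignore it.

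\emph{The norm.} Let $u=d^{-1/100}$ and $\psi(w)=1/(4+u-w^2)$ for $|w|\le2$. Extend $\psi$ to an even $C^2$ function with constant second derivative on $|w|\ge2$. Then $0<\psi''\le Cu^{-3}$ on $\RR$, while $\psi\le u^{-1}$ and $|\psi'|\le4u^{-2}$ on $[-2,2]$. Put $\Psi(z)=\sum_i\psi(z_i)$.

Let $X'$ be an independent copy of $X$, built from $(g',\xi')$. The law of $\Psi(X-X')$ has no atoms, so for large $d$ there is $a$ with $\PP(\Psi(X-X')\le a)=2\theta/\lambda^2$. The set $\{\Psi\le a\}$ is a symmetric convex body, and we take it as the unit ball. The expected number of edges is then $\theta$.

\emph{A linear approximation.} The variables $W_i=\xi_i-\xi_i'$ have density $(2-|w|)/4$ on $[-2,2]$. Since $4-w^2$ is comparable to $2-|w|$ there,
\[
\E\psi(W_1)^2\le C\log d,\qquad \kappa:=\E[W_1\psi'(W_1)]\ge c\log d .
\]
By symmetry, $\E[\xi_1\psi'(W_1)]=-\E[\xi_1'\psi'(W_1)]=\kappa/2$. Taylor's formula gives
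\[
\Psi(X-X')=\sum_i\psi(W_i)-\frac1{2\sqrt d}\sum_i\psi'(W_i)(g\xi_i-g'\xi_i')+O\big(u^{-3}(g^2+g'^2)\big).
\]
By Hoeffding's inequality, the sums $\sum_i\psi'(W_i)\xi_i$ and $\sum_i\psi'(W_i)\xi_i'$ are within $u^{-2}d^{11/20}$ of their means, and also $|g|,|g'|\le d^{1/20}$, outside an event of probability at most $Ce^{-cd^{1/10}}=o(\lambda^{-2})$. Outside this event, for large $d$,
\begin{equation}\label{eq:lin}
Y:=\frac4{\kappa\sqrt d}\big(d\,\E\psi(W_1)-\Psi(X-X')\big)\quad\text{satisfies}\quad|Y-(g+g'+\zeta)|\le d^{-1/3}.
\end{equation}
Here
\[
\zeta:=\frac4{\kappa\sqrt d}\sum_i\big(\E\psi(W_i)-\psi(W_i)\big)
\]
is centred and independent of $(g,g')$, and $\Var\zeta\le\varepsilon^2:=C/\log d$. Two points form an edge exactly when $Y\ge\tau$, for some number $\tau$.

Put $b=\sqrt{2\log\lambda}$. By assumption, $b\to\infty$ and $\varepsilon^2b\to0$. The summands of $\zeta$ are bounded by $d^{-1/3}$, so the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{6b\zeta}\le e^{36b^2\varepsilon^2}$.

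\emph{There are no edges.} Mark each point of the process with its variable $g$. With probability tending to one, all marks are at most $b$. Hence it suffices to prove that
\begin{equation}\label{eq:goal}
\PP(Y\ge\tau,\ g\le b,\ g'\le b)=o(\lambda^{-2}).
\end{equation}
The variables $s=g+g'$ and $w=g-g'$ are independent centred Gaussians with variance two. The condition $g,g'\le b$ reads $|w|\le2b-s$. Let $\beta=(\varepsilon^2b+\varepsilon+b^{-1})^{1/2}$. Then $\beta\to0$, while $\beta/\varepsilon$, $\beta/(\varepsilon^2b)$, $\beta b/\log b$ and $\beta d^{1/3}$ tend to infinity.

First, $\tau\ge2b-\beta/2$ for large $d$. Otherwise \eqref{eq:lin} and Chebyshev's inequality would give
\[
\frac{2\theta}{\lambda^2}+o(\lambda^{-2})\ge\PP(s\ge2b-\beta/4)\,\PP(\zeta\ge-\beta/8)\ge\frac{c\,e^{b\beta/4}}{b\lambda^2},
\]
which is impossible.

Second, consider the part of \eqref{eq:goal} on which $x:=2b-s\ge\beta$. There $Y\ge\tau$ and \eqref{eq:lin} force $\zeta\ge x/3$. The density of $x$ is at most $\lambda^{-2}e^{bx}$, and $\PP(\zeta\ge x/3)\le e^{36b^2\varepsilon^2-2bx}$. So this part has probability at most
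\[
o(\lambda^{-2})+\lambda^{-2}e^{36b^2\varepsilon^2}\int_\beta^\infty e^{-bx}\dd x=o(\lambda^{-2}).
\]

Third, on the remaining part we have $|w|\le\beta$ and $2b-\beta<s\le2b$. In this range, shifting $s$ by $2d^{-1/3}$ changes its density by a factor of at most two. Since $w$ is independent of $(s,\zeta)$, this part has probability at most
\[
o(\lambda^{-2})+2\,\PP(|w|\le\beta)\,\PP(s+\zeta\ge\tau+d^{-1/3})\le o(\lambda^{-2})+4\beta\theta\lambda^{-2}.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:shell}
Theorem \ref{thm:poisson} implies the thin-shell bound $\Var\|X\|^2\le Cd$ for isotropic log-concave $X$. Suppose that $v=d^{-1}\Var\|X\|^2\to\infty$ along a sequence of such vectors. Replace the law of $X$ by its $m$-fold product. As $m\to\infty$, the variables $(2md-\|X_i-X_j\|^2)/\sqrt{mvd}$ converge jointly to $g_i+g_j+\zeta_{ij}$, where all terms are independent centred Gaussians, $\Var g_i=1$ and $\Var\zeta_{ij}=4/v$. Let $\lambda\to\infty$ so slowly that $\sqrt{\log\lambda}/v\to0$. The last part of the preceding proof applies to the limit graph, with $\varepsilon^2=4/v$ and no error in \eqref{eq:lin}. For large $m$ this contradicts Theorem \ref{thm:poisson}(a) with $k=2$.
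\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Fix $\tau$ with $1+\sqrt3<\tau<\sqrt{15/2}$, for instance $\tau=2.735$. Let $\delta^2=2d-2\tau\sqrt{d\log\lambda}$. For fixed $\lambda$ and $d\to\infty$, the multivariate central limit theorem shows that the graph converges in distribution, and so does the expected number of paths. The limit graph has $\cP(\lambda)$ vertices, and $i$ and $j$ are joined if
\[
(g_i+g_j)/\sqrt2+g_{ij}\ge\tau\sqrt{\log\lambda},
\]
where all $g_i$ and $g_{ij}$ are independent standard Gaussian variables. It suffices to treat this graph as $\lambda\to\infty$, and then to choose $d$ large depending on $\lambda$.

Given $g_i=x\sqrt{2\log\lambda}$ with $x<\tau$, the edges at $i$ are independent, each with probability $\lambda^{-(\tau-x)^2/3+o(1)}$. Paths whose middle vertex has this value of $x$ therefore contribute to the expectation with exponent
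\[
f(x)=3-x^2-\tfrac23(\tau-x)^2 .
\]
This concave function has its maximum at $2\tau/5>1$, with value $3-2\tau^2/5>0$. So the expected number of paths tends to infinity.

On the other hand, with probability tending to one every vertex has $x\le1$. By the Gaussian tail bound, the expected number of paths whose middle vertex has $x\le1$ is at most $\lambda^{f(1)+o(1)}$. This tends to zero, since $f(1)=2-\frac23(\tau-1)^2<0$.
\end{proof}

\end{document}
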